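\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cw}{\mathcal{C}^{1,\omega}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tow}{tow}

\title{A tower-type threshold for the smoothness of copulas\\
containing an arbitrary density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth copula can have a very irregular density. We ask whether every kind of irregularity can arise in this way. Say that a copula \emph{contains} a copula density $c$ if, on a product of sets of positive measure, it has density $c(T_1u_1,\dots,T_du_d)$, where the maps $T_j$ are measure-preserving but not necessarily invertible. In every dimension $d\ge2$, we show that every copula density is contained, on a product set of measure arbitrarily close to one, in a copula whose gradient has modulus of continuity $O((\log 1/t)^{-p})$ for all $p$. We then construct a copula density with values in $\{0,2\}$ which is contained in no copula with a H\"older continuous gradient. The two constructions give an exact threshold. Among the concave moduli $\omega$ that satisfy $\omega(t^2)\ge\omega(t)^\lambda$ near zero for some $\lambda<2$, those which accommodate every density are precisely those whose $k$-fold iterate, evaluated at the reciprocal of a tower of $k$ twos, stays bounded away from zero.
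\end{abstract}

\section{Introduction}

Fix an integer $d\ge2$. A $d$-dimensional \emph{copula} is the distribution function $D$ of a probability measure $\mu_D$ on $[0,1]^d$ with uniform univariate margins. Through Sklar's theorem, copulas describe the dependence in all random vectors with continuous margins \citep{DS16}. A Lebesgue density of $\mu_D$, if there is one, is called a \emph{copula density}. The large sample theory of the empirical copula commonly assumes that the first order partial derivatives $\dot D_j$ are continuous \citep{S12}, and it is natural to ask what this assumption says about the density.

\citet{LZ22} showed that it says less than one might expect. For every density $f$ on $[0,1]$, the function
\[
c_f(u):=f(u_1+\dots+u_d \bmod 1)
\]
is the density of a copula with $d-1$ continuous derivatives, and for a suitable choice $f=f^*$ it is unbounded on every open set; see also \citet{LZ25}. The irregularity of $c_f$ is, however, that of a function of one variable. We ask how much smoothness survives when it is that of an arbitrary copula density.

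Since a density determines its copula, some freedom has to be allowed. Let $K=K_1\times\dots\times K_d$, where the $K_j\subset[0,1]$ are Borel sets of positive measure. We say that the copula $D$ \emph{contains} the copula density $c$ \emph{on} $K$ if there are measure-preserving maps $T_j:[0,1]\to[0,1]$, not necessarily invertible, such that
\begin{equation}\label{eq:contain}
\mu_D(B)=\int_B c(T_1u_1,\dots,T_du_d)\dif u\quad\text{for every Borel set } B\subset K.
\end{equation}
We say that $D$ \emph{contains} $c$ if this holds for some such $K$. The maps $T_j$ relabel the values of each variable separately, as is usual for graph limits \citep{L12}. It is essential that $K$ be a product. By Lusin's theorem, any density is continuous on some set of nearly full measure, but this fails for product sets \citep{VZP14}. For instance, $c_{f^*}$ stays unbounded on every $K$, whatever the maps $T_j$.

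We measure smoothness by a \emph{modulus}, that is, a concave increasing bijection $\omega$ of $[0,1]$. Let $\Cw$ be the class of copulas whose first order partial derivatives exist on $[0,1]^d$ and satisfy, for some $M<\infty$,
\begin{equation}\label{eq:class}
|\dot D_j(u)-\dot D_j(v)|\le M\,\omega(\|u-v\|_\infty),\qquad u,v\in[0,1]^d,\quad 1\le j\le d.
\end{equation}
We call $\omega$ \emph{slow} if $\omega(t^2)\ge\omega(t)^\lambda$ for some $\lambda\in(1,2)$ and all small $t$. Examples are $(\log 1/t)^{-p}$ and $\exp(-(\log 1/t)^\gamma)$ with $0<\gamma<1$. Every H\"older modulus is dominated near zero by a slow one. Finally, put $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$, write $\omega^{\circ k}$ for the $k$-fold iterate of $\omega$, and consider the condition
\begin{equation}\label{eq:T}
\inf_{k\ge1}\ \omega^{\circ k}\left(\frac1{\tow(k)}\right)>0. \tag{T}
\end{equation}

We make two contributions. First, in Section~\ref{sec:construction}, we show that if $\omega$ is slow and satisfies \eqref{eq:T}, then every copula density is contained in an absolutely continuous copula of class $\Cw$, on a product set of measure arbitrarily close to one. This covers all negative powers of $\log(1/t)$. Second, in Section~\ref{sec:examples}, we construct a single copula density $c^*$, with values in $\{0,2\}$, which is contained in no copula of class $\Cw$ if $\omega$ is slow and violates \eqref{eq:T}. In particular, no copula with a H\"older continuous gradient contains $c^*$, even though any $d-1$ of the variables are independent under $c^*$, as they are under $c_f$. Thus \eqref{eq:T} is the exact threshold among slow moduli. Section~\ref{sec:discussion} lists some questions that remain.

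We know of no earlier result of either kind. For the differentiability of general bivariate copulas, see \citet{DT24}. The closest ideas come from graph theory. \citet{LS10} relate the metric entropy of the rows of a bounded kernel to the size of its regularity partitions. Our Lemma~\ref{lem:partitions} is a relative of the regularity lemma of \citet{Sz78}, whose energy increment argument we also borrow. The device of indexing each level of a construction by exponentially many sign patterns on the previous level is due to \citet{G97}; see also \citet{MS16}. Those lower bounds concern a fixed accuracy and finitely many levels. Here infinitely many levels have to fit into one integrable function, so their effects become arbitrarily sparse, while $D$ is unconstrained outside $K$. Most of Section~\ref{sub:proof} deals with this difficulty. The use of fast oscillations and corrections on small sets in Section~\ref{sec:construction} is in the spirit of \citet{A91}.

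\subsection{Notation and conventions}

We write $u_{-j}$ for the vector $u$ with its $j$th entry removed, and $|B|$ for the measure of a set $B$ in the Lebesgue or product probability space at hand. Derivatives on the boundary of the cube are one-sided. Identities between measurable functions are understood almost everywhere, and null cells of partitions are discarded. A modulus given by a formula near zero is extended affinely to the rest of $[0,1]$. Note that every modulus satisfies $\omega(t)\ge t$.

\section{Construction of a smooth copula containing a given density}\label{sec:construction}

\begin{prop}\label{prop:upper}
Let $\omega$ be a slow modulus satisfying \eqref{eq:T}. For every copula density $c$ and every $\eps\in(0,1/2)$, there is an absolutely continuous copula $D\in\Cw$ which contains $c$ on a set $K_1\times\dots\times K_d$ with $|K_j|\ge1-2\eps$ for all $j$.
\end{prop}

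\begin{rem}
By Proposition 3.1 of \citet{S12}, continuity of the first order partial derivatives implies that the empirical copula process of an independent sample converges weakly in $\ell^\infty([0,1]^d)$. This therefore holds for $D$, however badly $c$ behaves.
\end{rem}

\subsection{The construction}

We need two lemmas. The first says that for a slow modulus, fixed powers do not affect \eqref{eq:T}. Its second part will be used in Section~\ref{sec:examples}.

\begin{lemm}\label{lem:scales}
Let $\omega$ be slow and $A\ge2$.
\begin{enumerate}
\item[(a)] If \eqref{eq:T} holds, then for every integer $s\ge1$ there are numbers $\nu_k\ge\tow(k+s)$, $k\ge0$, with $\nu_{k+1}\ge\nu_k^A$ and $\omega(\nu_{k+1}^{-A})\ge\nu_k^{-1/A}$.
\item[(b)] There are negative integer powers $\delta_0,\delta_1,\dots$ of $2$, with $\omega(\delta_{k+1})\le\delta_k^A$, which have the following property: if $\delta_{k+r}\le1/\tow(k)$ for some $r$ and all $k\ge1$, then \eqref{eq:T} holds.
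\end{enumerate}
\end{lemm}

\begin{proof}
Define the increasing function $\Gamma$ by $\omega(2^{-\Gamma(m)})=2^{-m}$. Then $\Gamma(m)\ge m$, and slowness gives $\Gamma(\lambda m)\ge2\Gamma(m)$ for large $m$. Taking for $B$ a high power of $\lambda$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma(Bm)\ge A^2B\,\Gamma(m)\quad\text{for all large } m.
\end{equation}
In particular, $\Gamma(m)\ge Am$ for large $m$. Given $m_0$, let $m_{k+1}:=\Gamma(m_k)$.

Condition \eqref{eq:T} says that for some $m_0$ we have $2^{m_k}\ge\tow(k)$ for all $k$. After dropping some initial terms, we may assume that $m_0$ is large and that $2^{m_k}\ge\tow(k+s)$. Then $\nu_k:=2^{ABm_k}$ satisfies (a), because \eqref{eq:Gamma} gives $\omega(\nu_{k+1}^{-A})\ge\omega(2^{-\Gamma(Bm_k)})=\nu_k^{-1/A}$.

For (b), take any large $m_0$ and put $\delta_k:=2^{-\lfloor m_k/(AB)\rfloor}$. By \eqref{eq:Gamma},
\[
\lfloor m_{k+1}/(AB)\rfloor\ge m_{k+1}/(A^2B)\ge\Gamma(m_k/B),
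\]
so $\omega(\delta_{k+1})\le2^{-m_k/B}\le\delta_k^A$. If $1/\tow(k)\ge\delta_{k+r}$, then $\omega^{\circ k}(1/\tow(k))\ge\omega^{\circ k}(2^{-m_{k+r}})=2^{-m_r}$.
\end{proof}

The second lemma modifies $c$ so that its conditional distributions acquire an exact finite structure. Let $\Omega$ be the space of sequences $x=(x^0,x^1,\dots)$ in $[0,1]$, with the product of Lebesgue measures. Fix sets $E_1,E_2,\dots$ which generate its Borel $\sigma$-field, with $E_k$ depending only on $x^0,\dots,x^k$. Given partitions $\cP_{1,k},\dots,\cP_{d,k}$ of $\Omega$, let $\cP_{-j,k}$ be the partition of $\Omega^{d-1}$ into the boxes $b=\prod_{i\ne j}b_i$ with $b_i\in\cP_{i,k}$.

\begin{lemm}\label{lem:partitions}
Given $c$ and $\eps$, there are an integer $s$, a probability density $c'$ on $\Omega^d$ whose $d$ marginal densities equal $1$, sets $\Omega_j\subset\Omega$ with $|\Omega_j|\ge1-\eps$, and refining sequences of partitions $\cP_{j,0}=\{\Omega\},\cP_{j,1},\dots$ such that the following hold.
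\begin{enumerate}
\item[(i)] $c'(x_1,\dots,x_d)=c(x_1^0,\dots,x_d^0)$ on $\Omega_1\times\dots\times\Omega_d$.
\item[(ii)] $\cP_{j,k}$ has at most $\tow(k+s)$ cells, and for $k\ge1$ the set $E_k$ is a union of some of them.
\item[(iii)] For $b\in\cP_{-j,k}$, the function $x_j\mapsto\int_b c'\dif x_{-j}$ is constant on each cell of $\cP_{j,k+1}$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\eps_k:=2^{-k-2}\eps$. Let $N_0$ be large in terms of $d$ and $\eps$, and put $N_{k+1}:=2^{N_k^d}$. If $s$ is such that $2dN_0^d\le\tow(s)$, then $2dN_k^d\le\tow(k+s)$ for all $k$, by induction.

Start from $c_0(x):=c(x_1^0,\dots,x_d^0)$. Suppose that we have a density $c_k$ with marginal densities $1$, and partitions $\cP_{j,l}$, $l\le k$, with at most $N_l$ cells. Suppose that all of them depend only on the coordinates with superscripts $0,\dots,k$, and that $c_k$ satisfies (iii) for the indices $l<k$. We construct the next stage in two steps.

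\textbf{Averaging on small sets.} For $b\in\cP_{-j,k}$, let
\[
p_j(x_j,b):=\int_b c_k\dif x_{-j},\qquad \bar p_j(\cdot,b):=\EE[\,p_j(\cdot,b)\mid\cP_{j,k}].
\]
Put $R:=N_k^{d-1}/\eps_k$ and $\tau:=\eps_k^{d-1}$, and define
\[
Z:=\{x\in\Omega:x^{k+1}\le\eps_k\},\qquad B_j:=\{x\notin Z: p_j(x,b)>R\,\bar p_j(x,b)\text{ for some } b\}.
\]
Markov's inequality gives $|B_j|\le\eps_k$. Let $\cG_j$ be the $\sigma$-field generated by the sets $a\cap Z$ and $a\cap B_j$, $a\in\cP_{j,k}$, together with all Borel sets disjoint from $Z\cup B_j$. Define $\tilde c:=\EE[c_k\mid\cG_1\otimes\dots\otimes\cG_d]$. Then
\[
\tilde p_j(\cdot,b):=\int_b\tilde c\dif x_{-j}=\EE[\,p_j(\cdot,b)\mid\cG_j].
\]
The set $Z$ is determined by a coordinate that has not been used before. Hence $\tilde p_j=\bar p_j$ on $Z$, $|b\cap Z^{d-1}|=\tau|b|$, and
\begin{equation}\label{eq:reserve}
\tilde c(x)=\tilde p_j(x_j,b)/|b|\quad\text{whenever } x_{-j}\in b\cap Z^{d-1}.
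\end{equation}

\textbf{Rounding.} Let $\cP_{j,k+1}$ be generated by $\cP_{j,k}$, the sets $Z$, $B_j$ and $E_{k+1}$, and, outside $Z\cup B_j$, the integers $\lfloor p_j(x,b)/(\tau\bar p_j(x,b))\rfloor$, where $0/0:=0$. It has at most $6N_k(1+R/\tau)^{N_k^{d-1}}\le N_{k+1}$ cells. On each cell, $\tilde p_j(\cdot,b)$ oscillates by at most $\tau\bar p_j(\cdot,b)$. Consequently the $\cP_{j,k+1}$-measurable functions
\[
q_j(\cdot,b):=(1-\tau)\,\EE[\,\tilde p_j(\cdot,b)\mid\cP_{j,k+1}]+\tau\,\bar p_j(\cdot,b)
\]
satisfy
\begin{equation}\label{eq:q}
q_j\ge(1-\tau)\tilde p_j,\qquad q_j=\tilde p_j\text{ on } Z,\qquad \EE[\,q_j-\tilde p_j\mid\cP_{j,k}]=0.
\end{equation}
Define
\[
c_{k+1}(x):=\tilde c(x)+\sum_{j=1}^d\ \sum_{b\in\cP_{-j,k}}\frac{q_j(x_j,b)-\tilde p_j(x_j,b)}{\tau|b|}\,\One_{b\cap Z^{d-1}}(x_{-j}).
\]
The $j$th correction vanishes unless $x_j$ is the only coordinate outside $Z$. The corrections thus have disjoint supports, and $c_{k+1}\ge0$ by \eqref{eq:reserve} and \eqref{eq:q}. By the last identity in \eqref{eq:q}, the $i$th correction integrates to zero in $x_i$ over each cell of $\cP_{i,k}$. Therefore
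\[
\int_b c_{k+1}\dif x_{-j}=q_j(x_j,b),\qquad b\in\cP_{-j,k},
\]
which is (iii) for the index $k$. If $b^*=\Omega^{d-1}$, or if $b^*\in\cP_{-j,l}$ with $l<k$, then $\sum_{b\subset b^*}p_j(\cdot,b)$ is $\cP_{j,k}$-measurable. It is left unchanged by all the conditional expectations above, so it equals $\sum_{b\subset b^*}q_j(\cdot,b)$. The marginal densities and the earlier instances of (iii) are thus preserved, and the induction continues.

Finally, $c_{k+1}=c_k$ on $\prod_j(Z\cup B_j)^c$, whose complement has probability at most $2d\eps_k$ under either density. Hence $c_k$ converges in $L^1$ to a density $c'$ which has marginal densities $1$ and satisfies (iii). For $\Omega_j$ we take the points that lie outside $Z\cup B_j$ at every stage; note that $\sum_{k\ge0}2\eps_k=\eps$.
\end{proof}

We now transfer $c'$ to the unit cube, letting the $k$th partition appear at the spatial scale $1/\nu_k$. Put $\gamma_k:=2^{-k-2}\eps/\tow(k+s)$. By Lemma~\ref{lem:scales}(a), applied with $A=8$ and a larger value of $s$, we can choose numbers $\nu_k$ with
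\begin{equation}\label{eq:nu}
\nu_k\ge\gamma_k^{-4},\qquad \nu_{k+1}\ge\nu_k^8,\qquad \omega(\nu_{k+1}^{-3})\ge\nu_k^{-1/8}.
\end{equation}
Let $\rho_k$ be the symmetric triangular probability density on $[-\gamma_k,\gamma_k]$.

Fix $j$. To every cell $a$ of the partitions $\cP_{j,k}$ we attach a function $\varphi_a:[0,1]\to[0,1]$ with integral $|a|$, starting from $\varphi_\Omega:=1$. (Cells with different indices $j$ or $k$ are regarded as distinct.) Given $\varphi_a$ for $a\in\cP_{j,k-1}$, cut the circle $\mathbb R/\mathbb Z$ into arcs $J_{a'}$, one for each cell $a'\in\cP_{j,k}$ inside $a$, and let
\[
\varphi_{a'}(t):=\varphi_a(t)\,(\One_{J_{a'}}*\rho_k)(\nu_kt).
\]
The map $J\mapsto\int_0^1\varphi_a(t)(\One_J*\rho_k)(\nu_kt)\dif t$ is an atomless measure of mass $|a|$ on the circle, so the arcs can be chosen to give $\int\varphi_{a'}=|a'|$. Clearly $\sum_{a'\subset a}\varphi_{a'}=\varphi_a$.

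Let $f_a:=\varphi_a/|a|$ and $F_a(t):=\int_0^tf_a$. Write $\|\cdot\|_L$ for the sum of the supremum norm and the Lipschitz constant. We claim that for $a'\subset a$ as above,
\begin{equation}\label{eq:F}
\|f_{a'}\|_L\le\nu_k^2,\qquad \|F_{a'}-F_a\|_\infty\le\nu_k^{-1/2}.
\end{equation}
Assume inductively that $\|f_a\|_L\le\nu_{k-1}^2$. The periodic function $h:=\One_{J_{a'}}*\rho_k/|J_{a'}|$ is non-negative with mean one, so $|\int_0^t(h-1)|\le1$ for all $t$. Integration by parts gives
\[
\left|\int_0^tf_a(v)h(\nu_kv)\dif v-F_a(t)\right|\le\frac{\nu_{k-1}^2}{\nu_k}\le\frac{\nu_k^{-1/2}}4 .
\]
Thus $f_{a'}=f_a\,h(\nu_k\,\cdot)/z$ with $|z-1|\le\nu_k^{-1/2}/4$, and the second bound in \eqref{eq:F} follows. For the first, $\|f_{a'}\|_L\le2\nu_{k-1}^2(\gamma_k^{-1}+\nu_k\gamma_k^{-2})\le\nu_k^2$ by \eqref{eq:nu}.

Along the cells $a$ containing a point $x\in\Omega$, the functions $F_a$ converge uniformly to a distribution function $F_{j,x}$. Let $X=(X_1,\dots,X_d)$ have density $c'$. Given $X$, let $V_1,\dots,V_d$ be independent, with distribution functions $F_{j,X_j}$. We define $D$ to be the distribution function of $V$.

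\subsection{Some properties of the copula $D$}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first identify the density of $D$, and then estimate its derivatives.

\textbf{The density.} Since $|a|F_a=\sum_{a'\subset a}|a'|F_{a'}$, passing to the limit gives
\[
\PP(V_j\le t,\ X_j\in a)=|a|F_a(t)=\int_0^t\varphi_a .
\]
So $V_j$ is uniform, $D$ is a copula, and the conditional law $Q_j(v,\cdot)$ of $X_j$ given $V_j=v$ assigns mass $\varphi_a(v)$ to $a$. The law of $(V,X)$ has density $c'(x)$ with respect to the product of the laws of the pairs $(V_j,X_j)$. Hence $D$ has the density
\[
v\mapsto\int c'(x)\,Q_1(v_1,\mathrm dx_1)\cdots Q_d(v_d,\mathrm dx_d).
\]
Let $K_j'$ be the set of $v$ such that, for every $k\ge1$, the point $\nu_kv\bmod1$ is at distance at least $\gamma_k$ from all endpoints of the arcs used for $\cP_{j,k}$. Its complement has measure at most $\sum_{k\ge1}4\gamma_k\tow(k+s)=\eps$. On $K_j'$ all the $\varphi_a$ take values in $\{0,1\}$. Since the sets $E_k$ generate the Borel $\sigma$-field, $Q_j(v,\cdot)$ is a point mass, at $\iota_j(v)$ say, for almost every $v\in K_j'$.

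Put $K_j:=\{v\in K_j':\iota_j(v)\in\Omega_j\}$, so that $|K_j|\ge1-2\eps$, and let $T_jv:=\iota_j(v)^0$ on $K_j$. Then $T_jV_j=X_j^0$ whenever $V_j\in K_j$. The image under $T_j$ of Lebesgue measure on $K_j$ is therefore dominated by Lebesgue measure. We extend $T_j$ to a measure-preserving map of $[0,1]$ by transporting Lebesgue measure on $K_j^c$ to the difference. Now \eqref{eq:contain} follows from Lemma~\ref{lem:partitions}(i).

\textbf{The partial derivatives.} By symmetry it is enough to treat $\dot D_1$. For $a\in\cP_{1,k+1}$ and $b\in\cP_{-1,k}$, let $p(a,b):=\PP(X_{-1}\in b\mid X_1\in a)$ and $F_b(u_{-1}):=\prod_{i\ge2}F_{b_i}(u_i)$. Define
\[
G_k(u):=\sum_{a\in\cP_{1,k+1}}\ \sum_{b\in\cP_{-1,k}}\varphi_a(u_1)\,p(a,b)\,F_b(u_{-1}).
\]
Then $G_0(u)=u_2\cdots u_d$, and $\int_0^{u_1}G_k(t,u_{-1})\dif t\to\EE\prod_jF_{j,X_j}(u_j)=D(u)$.

Let $k\ge1$, and write $a^-$ and $b^-$ for the cells of the preceding partitions that contain $a$ and $b$. By Lemma~\ref{lem:partitions}(iii), $\PP(X_{-1}\in b^-\mid X_1\in a)=p(a^-,b^-)$. Hence
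\[
(G_k-G_{k-1})(u)=\sum_{a\in\cP_{1,k+1}}\ \sum_{b\in\cP_{-1,k}}\varphi_a(u_1)\,p(a,b)\,(F_b-F_{b^-})(u_{-1}).
\]
The weights $\varphi_a(u_1)p(a,b)$ sum to one. By \eqref{eq:F}, the function $G_k-G_{k-1}$ is therefore bounded by $d\nu_k^{-1/2}$ and has Lipschitz constant at most $2d\nu_{k+1}^2$. Its increments over a distance $t$ are at most
\[
2d\,\nu_k^{-1/2}\min\{1,\nu_{k+1}^3t\}\le2d\,\nu_k^{-1/2}\,\frac{\omega(t)}{\omega(\nu_{k+1}^{-3})}\le2d\,\nu_k^{-3/8}\,\omega(t),
\]
by concavity and \eqref{eq:nu}. These bounds are summable in $k$. So $G_k$ converges uniformly, its limit is $\dot D_1$, and \eqref{eq:class} holds.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Simple examples}\label{sub:simple}

We begin with moduli. Condition \eqref{eq:T} holds if and only if, for some small $t_0>0$, the sequence defined by $\omega(t_{k+1})=t_k$ satisfies $t_k\le1/\tow(k)$ for all $k$. Consider the slow moduli
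\[
\omega_1(t):=\exp\left(-(\log\log1/t)^2\right),\qquad \omega_2(t):=\exp\left(-(\log1/t)^\gamma\right),\quad 0<\gamma<1.
\]
For $\omega_1$, the numbers $x_k=\log\log(1/t_k)$ obey $x_{k+1}=e^{x_k/2}$, so $x_k\ge6\tow(k)$ by induction and \eqref{eq:T} holds. Note that $\omega_1(t)=O((\log1/t)^{-p})$ for every $p$. For $\omega_2$ they obey $x_{k+1}=x_k/\gamma$, so \eqref{eq:T} fails. Note that $t^\alpha=O(\omega_2(t))$ for every $\alpha>0$.

Three further examples explain the ingredients of definition \eqref{eq:contain}. First, product sets retain irregularity. The image of Lebesgue measure on $K$ under $u\mapsto\sum_jT_ju_j\bmod1$ has as its density a convolution of $d\ge2$ bounded functions. This density is continuous, and hence bounded below by a positive constant on some interval. Since the function $f^*$ of \citet{LZ22} is essentially unbounded on every interval, $c_{f^*}(T_1u_1,\dots,T_du_d)$ is essentially unbounded on every $K$.

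Second, $K$ cannot be the whole cube in Proposition~\ref{prop:upper}. Let $d=2$ and let $c$ equal $2$ on $[0,1/2]^2\cup[1/2,1]^2$ and $0$ elsewhere. If $D$ contains $c$ on $[0,1]^2$, the conditional distribution of the second variable given the first takes exactly two values outside a null set. So $\dot D_1$ cannot be continuous.

Third, the maps $T_j$ cannot be omitted. Let $d=2$. Given $\omega$, choose intervals $J_i$ with $\omega(|J_i|)\le4^{-i}$, infinitely many of them in every nonempty open subset of $[0,1]$, and let $f:=\sum_{i\ge1}2^{-i}\One_{J_i}/|J_i|$. A copula $D\in\Cw$ gives mass $O(4^{-i})$ to the set $\{u_1+u_2\bmod1\in J_i\}$. If it had density $c_f$ on a product set of positive measure, the convolution argument above would bound this mass below by a positive multiple of $2^{-i}$ for infinitely many $i$.

\subsection{A poorly behaved density with two values}

Let $W_1:=2^{100}$ and $W_{n+1}:=2^{\sqrt{W_n}}$, so that $W_n\ge16\tow(n)^2$ by induction. The \emph{word of level $n$} of $x\in[0,1]$ is the string $\xi_n(x)$ of its first $\log_2W_n$ binary digits. Each word of level $n$ is carried by a set of measure $1/W_n$. Our density is made of sparse sets and of signs.

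\textbf{The sparse sets.} For $n\ge2$, let $q_n$ be the power of $2$ in $[n^2,2n^2)$ and let $\theta_n:=1/q_n$. From consecutive disjoint blocks of binary digits of $x$, read independent uniform labels $(\alpha_n(x),\beta_n(x))\in\mathbb F_{q_n}^{3n}\times\mathbb F_{q_n}$, $n=2,3,\dots$. The labels up to the $n$th use $O(n^2\log n)$ digits. For large $n$, the $n$th label is therefore determined by the word of level
\[
m(n):=\lceil n^{1/3}\rceil.
\]
Define the symmetric set
\[
S_n:=\{(x,y):\alpha_n(x)\cdot\alpha_n(y)+\beta_n(x)+\beta_n(y)=0\}.
\]
Each section $S_n(x):=\{y:(x,y)\in S_n\}$ has measure $\theta_n$. The sections $S_n(x)$ and $S_{n'}(x')$ are independent if $n\ne n'$, and also if $n=n'$ and $\alpha_n(x)\ne\alpha_n(x')$.

\textbf{The signs.} For each word $w$ of level $n+1$, choose a function $\chi_w:[0,1]\to\{-1,1\}$ depending only on $\xi_n$, in such a way that every product of between one and four of these functions, with distinct indices, has integral at most $4^{-n}/2$ in absolute value. By Hoeffding's inequality, independent random signs fail with probability at most $2W_{n+1}^4\exp(-16^{-n}W_n/8)$, which is less than one for large $n$.

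Fix $n_0$ such that all of the above holds for $n\ge n_0$. Let $g_{n_0-1}:=1$. For $n\ge n_0$, let $g_n:=g_{n-1}$ outside $S_n$, and on $S_n$ let
\[
g_n(x,y):=\begin{cases}\chi_{\xi_{n+1}(x)}(y),& n\text{ odd},\\ \chi_{\xi_{n+1}(y)}(x),& n\text{ even}.\end{cases}
\]
Then $g_{n-1}(x,y)$ depends only on $\xi_n(x)$ and $\xi_n(y)$. Since $\sum\theta_n<\infty$, the limit $g:=\lim g_n$ exists outside a null set, on which we set $g:=1$. With $\sigma:=\One_{[0,1/2)}-\One_{[1/2,1]}$, define
\[
c^*(u):=1+\sigma(u_1)\cdots\sigma(u_d)\,g(2u_1\bmod1,\ 2u_2\bmod1).
\]
This function takes values in $\{0,2\}$ and integrates to one in each variable separately. It is thus a copula density under which any $d-1$ variables are independent.

\begin{prop}\label{prop:lower}
Let $\omega$ be a slow modulus. If some copula $D\in\Cw$, absolutely continuous or not, contains $c^*$, then \eqref{eq:T} holds.
\end{prop}

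Together with Proposition~\ref{prop:upper} and the examples $\omega_1$ and $\omega_2$, this gives our main conclusion.

\begin{coro}\label{cor:main}
For every $d\ge2$ and every slow modulus $\omega$, the following are equivalent.
\begin{enumerate}
\item Condition \eqref{eq:T} holds.
\item Every copula density is contained in absolutely continuous copulas of class $\Cw$ on product sets of measure arbitrarily close to one.
\item The density $c^*$ is contained in some copula of class $\Cw$.
\end{enumerate}
In particular, the second statement holds for a modulus which is $O((\log1/t)^{-p})$ for all $p$, and no copula with a H\"older continuous gradient contains $c^*$.
\end{coro}

The idea behind Proposition~\ref{prop:lower} is as follows. Suppose that the position of one variable, known to accuracy $\delta$, reveals its word of level $n$. Values of the other variable with different words of level $n+1$ then have visibly different conditional distributions, so smoothness keeps them roughly $\omega^{-1}(\delta)$ apart. Each application of $\omega^{-1}$ therefore has to make room for exponentially more words. The property of $g$ that makes the differences visible is the following.

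\begin{lemm}\label{lem:sep}
Let $\zeta>0$. For all sufficiently large odd $n$ and every measurable $\phi:[0,1]\to[0,1]$, there is a set $E$ with $|E|\le2^{1-n}$ which has the following property. If $x\notin E$, $w=\xi_{n+1}(x)$ and $\xi_{n+1}(x')\ne w$, then both
\[
\int_{S_n(x)}\phi(y)\dif y\qquad\text{and}\qquad\int_{S_n(x)}\phi(y)\chi_w(y)\big(g(x,y)-g(x',y)\big)\dif y
\]
lie within $\zeta\theta_n$ of $\theta_n\int\phi$. The same holds for even $n$, with the arguments of $g$ exchanged.
\end{lemm}

\begin{proof}
Fix the value of $\beta_n(x)$. As $\alpha_n(x)$ runs through its $q_n^{3n}\ge8^n$ values, the functions $\One_{S_n(x)}-\theta_n$ are orthogonal and have norm at most one. By Bessel's inequality, at most $4^n$ of them have an inner product with $\phi$ exceeding $2^{-n}$ in absolute value. So the first integral is within $2^{-n}$ of $\theta_n\int\phi$ for all $x$ outside a set of measure at most $2^{-n}$.

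By the independence of sections, replacing $g$ with $g_n$ changes the second integral by at most $4\theta_n\sum_{n'>n}\theta_{n'}=o(\theta_n)$. After this replacement, and with $w'=\xi_{n+1}(x')$, it equals
\begin{equation}\label{eq:three}
\int_{S_n(x)}\phi-\int\psi_1\chi_w\chi_{w'}-\int\psi_2\chi_w,
\end{equation}
where $\psi_1:=\phi\One_{S_n(x)\cap S_n(x')}$ and $\psi_2:=\phi\One_{S_n(x)\setminus S_n(x')}\,g_{n-1}(x',\cdot)$. As $x$ and $x'$ vary, at most $2W_n^2$ different functions $\psi$ appear here, each bounded by one.

Fix such a $\psi$. Suppose that $N$ distinct sets $P$, each consisting of one or two words of level $n+1$, satisfy $|\int\psi\chi_P|>2^{-n}$, where $\chi_P:=\prod_{w\in P}\chi_w$. With suitable signs, the Cauchy--Schwarz inequality and the choice of the $\chi_w$ give
\[
N^24^{-n}\le\Big\|\sum_P\pm\chi_P\Big\|_2^2\le N+N^24^{-n}/2,
\]
so $N\le2\cdot4^n$. Excluding every word that occurs in such a set $P$, for any of the functions $\psi$, removes a set of $x$ of measure at most $8\cdot4^nW_n^2/W_{n+1}\le2^{-n}$. For the remaining $x$, the last two integrals in \eqref{eq:three} are at most $2^{-n}=o(\theta_n)$ in absolute value.
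\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sub:proof}

Suppose that $D\in\Cw$ contains $c^*$ on $K$, and write $\mu=\mu_D$. Shrinking the sets $K_j$, we may assume that they have a common measure $\kappa>0$ and that $\sigma\circ T_j$ is constant on $K_j$. Replace $T_j$ by the measure-preserving map $2T_j\bmod1$. On $K$, the density of $\mu$ is then $1\pm g(T_1u_1,T_2u_2)$, with a fixed sign. From now on we suppress $T_1$ and $T_2$: the words, the sets $S_n$ and $E$, and the functions $\chi_w$ and $g$ are all pulled back by these maps. This does not change any measures.

Take the sequence $\delta_k$ of Lemma~\ref{lem:scales}(b) with $A=d+1$. Since $\delta_{k+1}\le\delta_k^3$, we have $\delta_k\le4^{-k}$. A \emph{$k$-interval} is a dyadic interval of length $\delta_k$, a \emph{$k$-cube} is a product of $k$-intervals, and $I_k(t)$ is the $k$-interval containing $t$. Let $P_j(t,Q)$ be the conditional probability under $\mu$ that $u_{-j}\in Q$, given $u_j=t$. For a cube $Q$, this is an alternating sum of $2^{d-1}$ values of $\dot D_j$. So \eqref{eq:class} yields, for all large $k$,
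\begin{equation}\label{eq:osc}
\sum_Q|P_j(t,Q)-P_j(t',Q)|\le(2/\delta_k)^{d-1}M\delta_k^{d+1}\le4^{-k},\qquad t'\in I_{k+1}(t),
\end{equation}
where the sum runs over the $k$-cubes of $[0,1]^{d-1}$. This is our only use of smoothness.

For $j\in\{1,2\}$, the \emph{share} of a word in an interval $I$ is the measure of the set of points of $I\cap K_j$ carrying that word, divided by $|I|$. For $t\in K_j$, let $\pi^j_{n,k}(t)$ be the share of $\xi_n(t)$ in $I_k(t)$, and put
\[
\Delta_j(n,k):=\int_{K_j}(1-\pi^j_{n,k}).
\]
This is small when $k$-intervals nearly determine words of level $n$. If $I$ is a $k$-interval, then $\int_{I\cap K_j}\pi^j_{n,k}$ is $|I|$ times the sum of the squared shares in $I$. By Jensen's inequality, this integral does not decrease when $\pi^j_{n,k}$ is replaced by $\pi^j_{n,k'}$ with $k'>k$. Thus $\Delta_j(n,k)$ is non-increasing in $k$, and it tends to zero by martingale convergence. It is clearly non-decreasing in $n$.

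Let $0<\eps\le\min\{\kappa/10,1/(4d)\}$, to be specified later. For $k\ge k_0$, let
\[
L_j^k:=\{t:|I_h(t)\setminus K_j|\le\eps\delta_h\text{ for all } k_0\le h\le k\},\qquad L^k:=\prod_{j=1}^dL_j^k,\qquad L_j^\infty:=\bigcap_kL_j^k .
\]
By the Lebesgue density theorem, we can fix $k_0$ so large that $|K_j\setminus L_j^\infty|\le\eps$ for all $j$ and that \eqref{eq:osc} holds for $k\ge k_0$. The next lemma controls the mass outside $K$, even within a very small region.

\begin{lemm}\label{lem:gap}
If $k\ge h\ge k_0$ and $R\subset[0,1]^d$ is a union of $h$-cubes, then
\[
\mu\big((R\cap L^k)\setminus K\big)\le4d\eps|R|+2^{h-k}.
\]
\end{lemm}

\begin{proof}
Call the left-hand side $e_k$. Let $I\subset L_j^{k+1}$ be a $(k+1)$-interval. The section of $R\cap L^k$ at $u_j=t$ is the same union $Q$ of $k$-cubes for all $t\in I$. By \eqref{eq:osc},
\[
\int_{I\setminus K_j}P_j(t,Q)\dif t\le\eps\int_I\big(P_j(t,Q)+4^{-k}\big)\dif t.
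\]
Sum over $I$ and $j$. Since the density of $\mu$ on $K$ is at most $2$, we obtain
\[
e_{k+1}\le d\eps\big(\mu(R\cap L^k)+4^{-k}\big)\le d\eps\big(e_k+2|R|+4^{-k}\big).
\]
As $e_h\le1$ and $d\eps\le1/4$, the claim follows by induction on $k$.
\end{proof}

We can now pass information from one variable to the other.

\begin{lemm}\label{lem:force}
There are constants $M'$ and $n_1$, depending only on $d$ and $\kappa$, with the following property. Let $n\ge n_1$ be odd, $m=m(n)$, $h\ge k_0$ and $k\ge h+n/2$. Suppose that
\[
\Delta_2(m,h)\le\kappa/50\qquad\text{and}\qquad\Delta_2(n,k)\le\kappa/50 .
\]
Let $H$ be a union of $h$-intervals and let $A:=\{x\in H\cap K_1\cap L_1^\infty:\pi^1_{m,h}(x)>1/2\}$. Then
\[
\int_A(1-\pi^1_{n+1,k+1})\le M'\eps|H|+2^{-n/3}.
\]
The same holds for even $n$, with the roles of the two variables exchanged.
\end{lemm}

\begin{proof}
Let
\[
Y:=\{y\in K_2\cap L_2^k:\ \pi^2_{m,h}(y)\ge9/10,\ \pi^2_{n,k}(y)\ge9/10\}.
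\]
By Markov's inequality, $|Y|\ge\kappa-\eps-2\kappa/5\ge\kappa/2$. If a $k$-interval $J$ meets $Y$, then $J\cap Y$ consists of all the points of $J\cap K_2$ with one particular word of level $n$, and $|J\setminus Y|\le|J\cap Y|/9$.

Let $I$ be an $h$-interval that meets $A$. All points $x\in I\cap A$ have the same word of level $m$, and hence the same section $S_n(x)$. Let $B_I$ be the union of the $k$-intervals that meet $Y\cap S_n(x)$, and let $\hat B_I$ be the union of the $h$-intervals that do. At least nine tenths of each of these $h$-intervals lies in $S_n(x)$, so $|\hat B_I|\le2\theta_n$. The set
\[
R:=\bigcup_I I\times\hat B_I\times[0,1]^{d-2}
\]
therefore has measure at most $2\theta_n|H|$. Let $e$ be the density of the first margin of the restriction of $\mu$ to $(R\cap L^k)\setminus K$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:e}
\int_0^1e\le8d\eps\theta_n|H|+2^{-n/2}.
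\end{equation}
For $x,x'\in I\cap K_1$, we bound from both sides the quantity
\[
\Sigma(x,x'):=\sum_{J\subset B_I}\left|\int_{J\cap K_2}\big(g(x,y)-g(x',y)\big)\dif y\right|,
\]
where $J$ runs over $k$-intervals.

\textbf{Upper bound.} Let $\Lambda:=\prod_{j\ge3}L_j^k$ and $v:=\prod_{j\ge3}|K_j\cap L_j^k|\ge(\kappa/2)^{d-2}$. (If $d=2$, omit $\Lambda$ and put $v=1$.) Split $\mu$ into its parts inside and outside $K$. Since $B_I\subset\hat B_I\cap L_2^k$, almost every $x\in I\cap K_1\cap L_1^k$ satisfies
\[
\sum_{J\subset B_I}\left|P_1(x,J\times\Lambda)-v\int_{J\cap K_2}\big(1\pm g(x,y)\big)\dif y\right|\le e(x).
\]
If two such points $x,x'$ lie in the same $(k+1)$-interval, then \eqref{eq:osc} gives
\begin{equation}\label{eq:up}
v\,\Sigma(x,x')\le e(x)+e(x')+4^{-k}.
\end{equation}

\textbf{Lower bound.} Apply Lemma~\ref{lem:sep} with $\zeta=\kappa/36$, taking for $\phi$ the density of the image under $T_2$ of Lebesgue measure on $Y$. Let $x\in(I\cap A)\setminus E$, $w=\xi_{n+1}(x)$ and $\xi_{n+1}(x')\ne w$. The sets $J\cap Y$, $J\subset B_I$, partition $Y\cap S_n(x)$, and $\chi_w$ is constant on each of them. Hence
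\begin{align}
\Sigma(x,x')&\ge\int_{Y\cap S_n(x)}\chi_w(y)\big(g(x,y)-g(x',y)\big)\dif y-\frac29\,|Y\cap S_n(x)|\notag\\
&\ge\theta_n\left(\frac79|Y|-2\zeta\right)\ge\frac{\kappa\theta_n}3.\label{eq:down}
\end{align}

\textbf{Conclusion.} Let $F:=\{e>v\kappa\theta_n/8\}$. For large $n$ we have $4^{-k}\le2^{-n}<v\kappa\theta_n/12$, so \eqref{eq:up} and \eqref{eq:down} are incompatible when $x,x'\notin F$. Thus, for almost every $x\in A\setminus(E\cup F)$, almost every point of $(I_{k+1}(x)\cap K_1)\setminus F$ has the same word of level $n+1$ as $x$. Since $x\in L_1^\infty$, this gives
\[
1-\pi^1_{n+1,k+1}(x)\le\eps+|I_{k+1}(x)\cap F|/\delta_{k+1}.
\]
The integral in the lemma is therefore at most $\eps|H|+|E|+2|F|$. Now bound $|F|$ by \eqref{eq:e} and Markov's inequality, and recall that $|E|\le2^{1-n}$ and $\theta_n>1/(2n^2)$.
\end{proof}

Lemma~\ref{lem:force} says nothing about the points whose word of level $m$ is not yet determined, and a plain iteration would let this set grow. We show by an energy increment argument that such points catch up.

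\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\eta:=\kappa/500$. Choose $\eps$, and enlarge $n_1$, so that
\begin{equation}\label{eq:small}
(M'+1)\eps+\sum_{n\ge n_1}2^{-n/3}\le\eta^2/4 .
\end{equation}
Choose $n_2>n_1+1$ so that for all $n\ge n_2$, with $m=m(n)$,
\begin{equation}\label{eq:time}
m\ge n_1+2\qquad\text{and}\qquad(4m/\eta^2+1)(m+1)\le\lfloor n/2\rfloor.
\end{equation}
Finally, choose $r\ge k_0$ with $\Delta_j(n_2,r)\le\eta^2$ for $j=1,2$. We prove by induction that
\begin{equation}\label{eq:claim}
\Delta_2(n,n+r)\le\kappa/50\ \text{ for odd } n,\qquad \Delta_1(n,n+r)\le\kappa/50\ \text{ for even } n.
\end{equation}
This holds for $n\le n_2$ by monotonicity. Suppose that it holds up to some $n\ge n_2$. We take $n$ odd, the even case being symmetric, and write $m=m(n)$. By monotonicity and the induction hypothesis,
\begin{equation}\label{eq:low}
\Delta_2(l,h)\le\kappa/50\quad\text{whenever } l\le m\text{ and } h\ge r+m+1.
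\end{equation}

\textbf{Catching up.} We show that
\begin{equation}\label{eq:catch}
\Delta_1(m,r+\lfloor n/2\rfloor)\le4\eta.
\end{equation}
Let $l_0$ be the even number in $\{n_1,n_1+1\}$, let $l_s:=l_0+2s$, and let $s^*$ be the least index with $l_{s^*}\ge m$. For $i\ge0$, put
\[
h_i:=r+(i+1)(m+1),\qquad U_i:=\sum_{s=1}^{s^*}\Delta_1(l_s,h_i)\in[0,m].
\]
Call an interval \emph{$s$-pure} if some word of level $l_s$ has share at least $1-\eta$ in it. Fix $i$, and for $0\le s<s^*$ let $H_s$ be the union of the $h_i$-intervals that are $s$-pure but not $(s+1)$-pure. These sets are disjoint. Shares sum to at most one, so if all of them are below $1-\eta$, their squares sum to at most $(1-\eta)^2+\eta^2$. Thus
\[
\int_{H_s\cap K_1}\pi^1_{l_{s+1},h_i}\le\big((1-\eta)^2+\eta^2\big)|H_s|.
\]
Apply Lemma~\ref{lem:force} with the odd number $l_s+1\le m$ in place of $n$, and with $h=h_i$, $k=h_{i+1}-1$ and $H=H_s$. Its hypotheses hold by \eqref{eq:low}. Since $m(l_s+1)\le l_s$, the set $A$ contains every point of $H_s\cap K_1\cap L_1^\infty$ that carries the dominant word of level $l_s$ in its $h_i$-interval. Hence
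\[
\int_{H_s\cap K_1}\pi^1_{l_{s+1},h_{i+1}}\ge(1-\eta)|H_s|-|(H_s\cap K_1)\setminus L_1^\infty|-M'\eps|H_s|-2^{-(l_s+1)/3}.
\]
The corresponding integral over $K_1\setminus H_s$ does not decrease from $h_i$ to $h_{i+1}$. Summing over $s$ and using \eqref{eq:small}, we obtain
\[
U_i-U_{i+1}\ge(\eta-2\eta^2)\sum_s|H_s|-\frac{\eta^2}4\ge\frac\eta2\sum_s|H_s|-\frac{\eta^2}4 .
\]
So $U_i$ drops by at least $\eta^2/4$ whenever $\sum_s|H_s|\ge\eta$. There is therefore an index $i\le4m/\eta^2$ for which $\sum_s|H_s|<\eta$.

For this $i$, split $\Delta_1(l_{s^*},h_i)$ according to three kinds of $h_i$-intervals. Those that are $s^*$-pure contribute at most $1-(1-\eta)^2\le2\eta$. Those in $\bigcup_sH_s$ contribute at most $\eta$. The others are not $0$-pure, so the part of $K_1$ that they cover has measure at most $\Delta_1(l_0,h_i)/\eta\le\eta$. Hence $\Delta_1(l_{s^*},h_i)\le4\eta$, and \eqref{eq:catch} follows from \eqref{eq:time} and monotonicity.

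\textbf{The next level.} Apply Lemma~\ref{lem:force} with $h=r+\lfloor n/2\rfloor$, $k=r+n$ and $H=[0,1]$. Its hypotheses hold by \eqref{eq:low} and the induction hypothesis. By \eqref{eq:catch}, $|K_1\setminus A|\le\eps+8\eta$. With \eqref{eq:small}, this yields
\[
\Delta_1(n+1,n+1+r)\le8\eta+\eta^2/4\le\kappa/50,
\]
which completes the induction.

By \eqref{eq:claim}, for every $n\ge1$ some word of level $n$ has share at least $1/2$ in some $(n+r)$-interval. That word is carried by a set of measure $1/W_n$, so
\[
\delta_{n+r}\le2/W_n\le1/\tow(n).
\]
Lemma~\ref{lem:scales}(b) now gives \eqref{eq:T}.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the sense of \eqref{eq:contain}, the phenomenon found by \citet{LZ22} extends to all copula densities at the level of one continuous derivative. It does not extend to any H\"older class of gradients. For $d\ge3$, every $c_f$ is the density of a copula with bounded second derivatives. The example $c^*$ shows that this cannot be explained by the independence of every $d-1$ variables, even for bounded densities.

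Our arguments leave three questions open. First, the maps $T_j$ in Proposition~\ref{prop:upper} are in general far from injective. Proposition~\ref{prop:lower} applies in particular to invertible maps, but we have not shown that invertible maps suffice in Proposition~\ref{prop:upper}. Second, slowness enters only through Lemma~\ref{lem:scales}, and we do not know whether \eqref{eq:T} remains the criterion for moduli that alternate between very different rates. Third, one could fix $\alpha\in(0,1]$ and ask which individual densities are contained in a copula with an $\alpha$-H\"older gradient. Both proofs suggest that the answer depends on how slowly the partitions of Lemma~\ref{lem:partitions} can be made to grow.

\end{document}
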